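# Odd transformations that preserve structure in covariance or precision matrices: a classification and a sharp lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth odd diagonal transformations of a weakly dependent multivariate normal are known to keep the zeros of the covariance exactly, and those of the precision to second order. We determine how far this can be improved when the transformation may mix coordinates. We consider odd Borel maps of $\mathbb R^d$, $d\ge4$, with a Gaussian growth bound and almost everywhere nonzero components, taken up to a pointwise sign. They act on all centered normals whose precision is near the identity. Only diagonal maps keep all covariance zeros. The maps that keep all precision zeros form a different, explicit, infinite-dimensional family, and only linear maps do both. If errors are allowed in both matrices, the best order that a nonlinear map can achieve at generic variances and interaction strength $\epsilon$ is exactly $\epsilon^{\max\{2,\lfloor d/2\rfloor-1\}}$.

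## 1. Introduction

A centered multivariate normal vector $X$ carries two graphs. The zeros of its covariance record marginal independence, and the zeros of its precision record conditional independence. After a general nonlinear map $T$, neither graph need survive [4].

Morrison, Baptista and Basor [8] found a class of maps for which both graphs remain visible in the second moments. They apply one odd function, with bounded derivatives at zero, to every coordinate. Covariance zeros then stay zero. If the precision is $I+B$, where $B$ has zero diagonal and norm of order $\epsilon$, and $d\epsilon$ is bounded, precision zeros become $O(\epsilon^2)$. The covariance formulas were extended to non-identical and non-smooth functions in [9], and the precision estimates to non-identical functions of any parity in [13]. All of these results give sufficient conditions, and all concern diagonal maps.

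Converse results are known for related questions. Borel bijections that send families of normal laws to normal laws are classified in [10, 11]. Linear maps that preserve a Gaussian graphical model are described in [3], and Schur multipliers that preserve Gaussian conditional independence statements in [6]. In our problem the map is nonlinear, the image need not be normal, and only the zeros of one matrix are constrained. We know of no earlier classification in this setting.

We ask whether a non-diagonal map can do better than the maps of [8]. We consider odd Borel maps with a Gaussian growth bound and almost everywhere nonzero components, and we identify maps that differ by a pointwise sign. The precision of $X$ ranges over an arbitrarily small neighborhood of the identity, so its diagonal varies too. For $d\ge4$ we prove the following.

1. A map keeps all covariance zeros if and only if it is diagonal (Theorem 2.5). This is false for $d=3$.

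2. A map keeps all precision zeros if and only if
$$T(x)=h(x_k)\exp\Big(\sum_{a\ne k}c_ax_a^2\Big)Dx$$
for some index $k$, positive even function $h$, constants $c_a$ and invertible diagonal matrix $D$ (Theorem 3.7). For example, $X_1^2X$ has exactly the precision zeros of $X$. Only linear diagonal maps keep both sets of zeros (Corollary 3.8).

3. Put $n_d=\max\{2,\lfloor d/2\rfloor-1\}$. For every map that is not linear and diagonal and has invertible covariance, some zero of one of the two matrices becomes an entry of size at least a constant times $\epsilon^{n_d}$, at almost every choice of variances. A nonlinear analytic diffeomorphism attains this order (Theorem 4.2).

Thus, within this class and for $d\geq4$, the exponent 2 of [8] can be beaten in both matrices at once precisely when $d\ge8$.

Section 2 treats the covariance and Section 3 the precision. Section 4 proves the lower bound and constructs the matching map. Section 5 revisits the three graphs studied in [8], and Section 6 concludes. Two elementary lemmas are proved in Appendix A.

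## 2. Covariance after a general transformation

Let $d\ge3$, let $X\sim\rho=\mathcal N(0,\Sigma_\rho)$ with $\Sigma_\rho=(\sigma_{ij})$, and put $\Gamma_\rho=\Sigma_\rho^{-1}$. A Borel map $T:\mathbb R^d\to\mathbb R^d$ is *admissible* if

- **(A1)** $T(-x)=-T(x)$;
- **(A2)** $|T(x)|\le Ce^{c|x|^2}$ for some $C$ and some $0\le c<1/4$;
- **(A3)** each component $T_i$ is nonzero almost everywhere.

Every nonzero map covered by the precision estimates of [8] is admissible. Condition (A3) holds whenever the law $\pi$ of $T(X)$ has a density. By Lemma 2.1 below, (A1) is, up to a null set, the requirement that $T$ be mean-preserving for an open set of covariances.

Fix any $0<\delta<1-4c$ and let $U=\{\Gamma=\Gamma^T:\|\Gamma-I\|<\delta\}$. On the set $\Gamma_\rho\succ4cI$, which contains $U$, the matrix
$$\Sigma_\pi=(\tau_{ij})=\mathbb E_\rho[T(X)T(X)^T]$$
is real analytic and may be differentiated under the integral sign. It is invertible exactly when the $T_i$ are linearly independent, and we then write $\Gamma_\pi=\Sigma_\pi^{-1}$.

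We say that $T$ *preserves covariance zeros* if $\sigma_{ij}=0$ implies $\tau_{ij}=0$ whenever $\Gamma_\rho\in U$. It *preserves precision zeros* if $\Gamma_\pi$ exists and $(\Gamma_\rho)_{ij}=0$ implies $(\Gamma_\pi)_{ij}=0$ whenever $\Gamma_\rho\in U$.

Write $T\sim\tilde T$ if $TT^T=\tilde T\tilde T^T$, that is, if $T(x)=\pm\tilde T(x)$ with a sign that may depend on $x$. Equivalent maps have the same $\Sigma_\pi$. Throughout, identities between measurable functions hold almost everywhere, the indices $i,j,k,l$ are distinct, and $D$ is an invertible diagonal matrix. By Fubini's theorem, a function that depends only on the variables in a set $A$, and also only on those in $A'$, depends only on those in $A\cap A'$.

### 2.1. Parity components

**Lemma 2.1.** Let $F$ be a Borel function on a Euclidean space $V_1\oplus\dots\oplus V_r$. Suppose that $\int F\,e^{-q_1(x_1)-\dots-q_r(x_r)}dx$ converges absolutely and vanishes for a nonempty open set of tuples of quadratic forms $q_a$ on $V_a$. Then the sum of $F(\pm x_1,\dots,\pm x_r)$ over all signs is zero.

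*Proof.* This sum $\bar F$ also has vanishing integrals, and it is a Borel function of the statistic $(x_1x_1^T,\dots,x_rx_r^T)$. The image of $\bar F\,dx$ under the statistic has a Laplace transform that vanishes on an open set. The image is therefore zero, and so is $\bar F$. ∎

Let $R_A$ change the signs of the coordinates in $A$. Every function on $\mathbb R^d$ splits as $F=\sum_SF_S$, where
$$F_S=2^{-d}\sum_A(-1)^{|A\cap S|}F\circ R_A$$
is odd in each variable of $S$ and even in each other variable. If $F(-x)=F(x)$, only sets $S$ of even size occur.

Let $\mathcal D$ be the open box of matrices $\Delta=\operatorname{diag}(s_1,\dots,s_d)$ with $\Delta^{-1}\in U$. Write $\mathbb E_\Delta$ for expectation under $\mathcal N(0,\Delta)$.

**Lemma 2.2.** Let $|F|$ be bounded by a polynomial times $e^{2c|x|^2}$.

(a) If $\mathbb E_\Delta[F\prod_{a\in S}X_a]=0$ on $\mathcal D$, then $F_S=0$.

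(b) If $F$ is even in each variable and $\mathbb E_\Delta F$ does not depend on $s_k$, then $F$ does not depend on $x_k$.

*Proof.* For (a), apply Lemma 2.1 with one-dimensional blocks. For (b), let $\tilde F$ be the average of $F$ over $x_k\sim\mathcal N(0,1)$. Then $\mathbb E_\Delta[F-\tilde F]=0$ on $\mathcal D$, and (a) applies with $S=\emptyset$. ∎

### 2.2. Derivatives at independence

Take $\Delta\in\mathcal D$, a symmetric matrix $B$ with zero diagonal, and a pair $i,j$ with $B_{ij}=0$. We associate with them two functions of a small parameter $\epsilon$:

- the *covariance error* $(\Sigma_\pi)_{ij}$, computed at $\Sigma_\rho=\Delta+\epsilon B$;
- the *precision error* $(\Gamma_\pi)_{ij}$, computed at $\Gamma_\rho=\Delta^{-1}+\epsilon B$.

Write $\partial_{ab}=\partial/\partial\sigma_{ab}$. Plackett's identities for the normal density [12] are $\partial_{ab}\rho=\partial_{x_a}\partial_{x_b}\rho$ for $a\neq b$, and $\partial_{aa}\rho=\frac12\partial_{x_a}^2\rho$. They give
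$$\partial_{ik}\partial_{jk}\tau_{ij}=2\,\partial_{kk}\partial_{ij}\tau_{ij}. \tag{1}$$
They also give, for every perfect matching $\mathcal M$ of a set $S$,
$$\Big(\prod_{\{a,b\}\in\mathcal M}\partial_{ab}\Big)\tau_{ij}(\Delta)=\mathbb E_\Delta\Big[T_iT_j\prod_{a\in S}\frac{X_a}{s_a}\Big]. \tag{2}$$
The analogues of the constants $\lambda$ and $\kappa$ of [8] are the following functions on $\mathcal D$:
$$\lambda_{ij}=\partial_{ij}\tau_{ij}(\Delta)=\frac{\mathbb E_\Delta[X_iX_jT_iT_j]}{s_is_j},\qquad \kappa_i=\mathbb E_\Delta[T_i^2]>0.$$

**Lemma 2.3.** Let $n\ge2$, and suppose that every covariance error of an admissible map $T$ is $o(\epsilon^n)$.

(a) At every $\Delta\in\mathcal D$, all derivatives of $\tau_{ij}$ of orders $0,\dots,n$ in the off-diagonal variables other than $\sigma_{ij}$ vanish.

(b) $(T_iT_j)_S=0$ whenever $|S|\le2n$ and $S\ne\{i,j\}$.

(c) $\lambda_{ij}$ depends only on $s_i$ and $s_j$.

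*Proof.* The homogeneous Taylor polynomials of degree at most $n$ in these variables vanish at every $B$, which is (a). Every set $S\neq\{i,j\}$ of even size has a perfect matching that does not use the pair $\{i,j\}$. So (b) follows from (a), (2) and Lemma 2.2(a). Part (c) follows from (a) and (1). ∎

### 2.3. Maps that preserve covariance zeros

**Lemma 2.4.** An admissible map preserves covariance zeros if and only if each product $T_iT_j$ depends only on $x_i,x_j$ and is odd in each of them.

*Proof.* If $\sigma_{ij}=0$, then $X_i$ and $X_j$ are independent and symmetric, so the condition is sufficient.

Conversely, Lemma 2.3 applies for every $n$. By part (b), $T_iT_j=(T_iT_j)_{\{i,j\}}$, so $x_ix_jT_iT_j$ is even in each variable. Its expectation $s_is_j\lambda_{ij}$ does not depend on $s_k$, by part (c). Lemma 2.2(b) finishes the proof. ∎

**Theorem 2.5.** Let $d\ge4$. An admissible map $T$ preserves covariance zeros if and only if $T\sim(f_1(x_1),\dots,f_d(x_d))$ for odd functions $f_1,\dots,f_d$.

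*Proof.* Sufficiency follows from Lemma 2.4. For necessity, write
$$\frac{T_i}{T_j}=\frac{T_iT_k}{T_jT_k}=\frac{T_iT_l}{T_jT_l}.$$
By Lemma 2.4, this ratio depends only on $x_i,x_j,x_k$, and also only on $x_i,x_j,x_l$. Hence it depends only on $x_i,x_j$, and so does $T_i^2=(T_iT_j)(T_i/T_j)$. Since $j$ is arbitrary, $|T_i|$ is a function of $x_i$, and it is even by (A1).

It remains to treat the signs $\eta_{ij}(x_i,x_j)=\operatorname{sgn}(T_iT_j)$, which satisfy $\eta_{ij}\eta_{jk}\eta_{ik}=1$. Fix $x_1^0$ outside a suitable null set and put $\eta_j(x_j)=\eta_{1j}(x_1^0,x_j)$ for $j\ge2$. These functions are odd, and $\eta_{jk}=\eta_j\eta_k$ for $j,k\ge2$. It follows that $\eta_{1j}\eta_j=\eta_{1k}\eta_k$, so this common value is an odd function $\eta_1$ of $x_1$ alone. The functions $f_i=\eta_i|T_i|$ satisfy $ff^T=TT^T$. ∎

**Example 2.1.** The theorem fails in dimension three. With $g=1+x_1^2+x_2^2$, the diffeomorphism
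$$T(x)=(gx_1,\;gx_2,\;x_3/g)$$
is admissible and satisfies the condition of Lemma 2.4. It is not equivalent to a diagonal map.

**Example 2.2.** Neither (A1) nor (A3) can be dropped. The map $(x_1+x_2^2,x_2,\dots,x_d)$ changes only the $(1,1)$ entry of the covariance. The map with components $x_i\mathbf 1\{|x_i|>\max_{j\ne i}|x_j|\}$ makes every covariance diagonal.

## 3. Zeros of the inverse covariance

We begin with nonlinear maps that preserve precision zeros exactly. The computation behind them is a form of the Pearson–Aitken selection formula [1].

**Lemma 3.1.** Suppose that $T$ is admissible and
$$T\sim h(x_k)\exp\Big(\sum_{a\ne k}c_ax_a^2\Big)Dx, \tag{3}$$
where $h$ is even and positive almost everywhere. For $\Gamma_\rho\in U$, put $\Gamma'=\Gamma_\rho-4\sum_{a\neq k}c_ae_ae_a^T$. Let $\mathbb E'$ denote expectation under $\mathcal N(0,\Gamma'^{-1})$, and set
$$\sigma'=\mathbb E'X_k^2,\qquad\theta=\mathbb E'h(X_k)^2,\qquad v=\theta^{-1}\mathbb E'[h(X_k)^2X_k^2].$$
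Then
$$\Gamma_\pi=\frac1\theta\sqrt{\frac{\det\Gamma'}{\det\Gamma_\rho}}\;D^{-1}\Big[\Gamma'+\Big(\frac1v-\frac1{\sigma'}\Big)e_ke_k^T\Big]D^{-1}. \tag{4}$$
In particular, $\Gamma_\pi$ and $\Gamma_\rho$ have the same off-diagonal zeros.

*Proof.* Condition (A2) forces $c_a\le c$, so $\Gamma'\succ0$. Absorbing the exponential into the density gives
$$\Sigma_\pi=\sqrt{\det\Gamma_\rho/\det\Gamma'}\;D\,\mathbb E'[h(X_k)^2XX^T]\,D.$$
Let $\Sigma'=\Gamma'^{-1}$ and $u=\Sigma'e_k$. Under $\mathbb E'$ we have $X=X_ku/\sigma'+W$, where $W$ is independent of $X_k$ and has covariance $\Sigma'-uu^T/\sigma'$. Therefore $\theta$ and $v$ are finite, and
$$\mathbb E'[h(X_k)^2XX^T]=\theta\Big(\Sigma'+\frac{v-\sigma'}{\sigma'^2}\,uu^T\Big).$$
The Sherman–Morrison formula gives (4). ∎

The next five lemmas show that there are no other examples. **In Lemmas 3.2–3.6, $T$ is admissible and preserves precision zeros.** Lemma 3.2 finds the symmetries of $T$. Lemmas 3.3–3.5 let the normal law collapse onto a subspace in order to find the direction of $T(x)$. Lemma 3.6 finds its length.

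Put
$$H=e^{-|x|^2}TT^T,\qquad L(Q)=\int H(x)e^{-x^TQx/2}dx.$$
Then $\|H(x)\|\le C^2e^{-|x|^2/2}$, and $\Sigma_\pi$ is a positive multiple of $L(\Gamma_\rho-2I)$. The function $L$ is analytic and invertible on the convex set $Q\succ(4c-2)I$. The $(i,j)$ entry of its adjugate vanishes on a relatively open part of the hyperplane $Q_{ij}=0$. By analytic continuation,
$$(\operatorname{adj}L(Q))_{ij}=0\quad\text{whenever }Q\succ0\text{ and }Q_{ij}=0. \tag{5}$$

One special case will be used repeatedly. For $p\in(0,\infty)^d$ and small $\beta,\gamma$, take
$$\tfrac12x^TQx=\sum_ap_ax_a^2-\beta x_ix_k-\gamma x_jx_k.$$
By (5), $L(Q)$ is block diagonal with a $3\times3$ block on $\{i,j,k\}$, and the inverse of this block has a zero $(i,j)$ entry. Hence
$$L_{ij}L_{kk}=L_{ik}L_{jk}. \tag{6}$$

**Lemma 3.2.** For every set $A$ of indices, $H(R_Ax)=R_AH(x)R_A$.

*Proof.* Let $i\in A$ and $j\notin A$. If $Q\succ0$ is block diagonal with respect to $A$ and its complement, then so is $L(Q)^{-1}$, and hence $L(Q)_{ij}=0$. Lemma 2.1 and the evenness of $H$ give $H_{ij}\circ R_A=-H_{ij}$.

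Taking $A=\{i\}$ and $A=\{i,k\}$ shows that $H_{ij}$ is odd in $x_i$ and $x_j$, and even in the other variables. Then $H_{ii}=H_{ij}H_{ik}/H_{jk}$ is even in every variable. ∎

Choose a Borel null set $\mathcal Z$ outside which every point is a Lebesgue point of $H$, every $T_i$ is nonzero, and Lemma 3.2 holds pointwise. Call a subspace $V$ *good* if $\mathcal Z\cap V$ is null in $V$. By Fubini's theorem, the hyperplane $x_i=tx_j$ is good for almost every $t$, and almost every subspace of codimension two is good.

For a positive definite quadratic form $q$ on a good subspace $V$, put
$$L_V(q)=\int_VHe^{-q/2}.$$
Its kernel consists of the vectors $m$ with $m^TT=0$ almost everywhere on $V$, so it does not depend on $q$. By Lemma 2.1 with $r=1$,
$$\text{no entry of }L_V(q)\text{ vanishes for all }q. \tag{7}$$

**Lemma 3.3.** Let $V$ be good, with $e_i\notin V$. Suppose that some $P\succeq0$ has kernel $V$ and $P_{ij}=0$. Then $(\operatorname{adj}L_V(q))_{ij}=0$ for every $q$.

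*Proof.* Extend $q$ to a symmetric matrix $Q$. Choose $\nu\perp V$ with $\nu_i\ne0$. The quadratic form of $\nu e_j^T+e_j\nu^T$ vanishes on $V$, and the $(i,j)$ entry of this matrix is $\nu_i$. Subtracting a multiple of it, we may assume $Q_{ij}=0$. Adding a large multiple of $P$, we may also assume $Q\succ0$.

Let $F=He^{-x^TQx/2}$ and let $r$ be the codimension of $V$. Substituting $x=y+z/\sqrt t$, with $y\in V$ and $z\perp V$, gives
$$t^{r/2}L(Q+tP)=C_P\int_V\mathbb E\,F(y+Z/\sqrt t)\,dy.$$
Here $C_P>0$, and $Z$ is a centered normal vector in $V^\perp$ whose law does not depend on $t$. The integral over $V$ is translation invariant, so we may add to $Z$ an independent standard normal vector in $V$. This makes $Z$ nondegenerate in $\mathbb R^d$.

As $t\to\infty$, the integrand now tends to $F(y)$ at every Lebesgue point of the bounded function $F$. Since $F$ has Gaussian decay, the integrand is bounded by $C'e^{-\eta|y|^2}$ for some $\eta>0$ and all $t\ge1$. Thus $t^{r/2}L(Q+tP)\to C_PL_V(q)$. Apply (5) to $Q+tP$ and pass to the limit. ∎

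**Lemma 3.4.** There are $\alpha\in\mathbb R$, a matrix $D$, and a positive function $w$, even in each variable, such that
$$H=w\,D\psi(x)\psi(x)^TD.$$
Here $\psi(t)=\operatorname{sgn}(t)|t|^\alpha$ is applied to each coordinate.

*Proof.* Let $V=\{x_1=tx_2\}$ be good, with $t\ne0$, and take $P=(e_1-te_2)(e_1-te_2)^T$. Lemma 3.3 shows that $\operatorname{adj}L_V(q)$ is block diagonal with respect to $\{1,2\}$ and its complement. If $L_V(q)$ were invertible, it would be block diagonal for every $q$, contrary to (7). So its kernel contains some $m\ne0$.

For $k\ge3$, the reflection $R_{\{k\}}$ preserves $V$. By Lemma 3.2 the kernel then contains $R_{\{k\}}m$, and hence $m_ke_k$. Since $T_k\neq0$ almost everywhere on $V$, we get $m_k=0$. Therefore $m_1T_1+m_2T_2=0$ on $V$, and $T_1/T_2$ is constant there.

The same argument applies to every pair of indices. By Fubini's theorem,
$$T_i/T_j=\phi_{ij}(x_i/x_j)$$
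for measurable functions $\phi_{ij}$, which are odd by Lemma 3.2. They satisfy $\phi_{ij}(s)\phi_{jk}(t)=\phi_{ik}(st)$ for almost all $s,t$. By Lemma A.1, all three are nonzero multiples of one function $\psi$. Any two pairs are linked by a sequence of triples, so the exponent $\alpha$ is common to all pairs. This gives the stated form of $H$. The evenness of $w$ follows from Lemma 3.2. ∎

Replacing $T$ by $D^{-1}T$ changes no zeros, so in the next two lemmas we take $D=I$.

**Lemma 3.5.** If $d\ge4$, then $\alpha=1$. The same holds for $d=3$ if $T$ has an invertible derivative at the origin.

*Proof.* Let $d\ge4$. Choose a $2\times d$ matrix $N$ whose columns $\nu_1,\dots,\nu_d$ are pairwise independent, whose kernel $V$ is good, and such that $H=w\psi\psi^T$ with $w>0$ almost everywhere on $V$. Almost every $N$ has these properties.

For each pair $i,j$ there is a positive definite $2\times2$ matrix $G$ with $\nu_i^TG\nu_j=0$. Lemma 3.3 with $P=N^TGN$ shows that $\operatorname{adj}L_V(q)$ is diagonal. By (7), $L_V(q)$ must be singular. Hence $\psi(x_1),\dots,\psi(x_d)$ are linearly dependent on $V$. Any $d-2$ coordinates can be prescribed freely on $V$, so Lemma A.2 gives $\alpha=1$.

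Now let $d=3$, and let $J$ be the derivative at the origin. For almost every $x$, the vector $T(tx)/t$ is parallel to $\psi(x)$ for almost every $t>0$. Letting $t\to0$ shows that $Jx$ is parallel to $\psi(x)$. By continuity this holds for all $x$ with nonzero coordinates. So $\psi$ maps almost all of the plane $V=\{x_1+x_2+x_3=0\}$ into the plane $JV$, and Lemma A.2 applies again. ∎

**Lemma 3.6.** If $\alpha=1$, then $w=\prod_aw_a(x_a)$, and all but at most one of the factors are multiples of centered normal densities.

*Proof.* We have $w\le C^2|x|^{-2}e^{-|x|^2/2}$, so $w$ is integrable. For $p\in(0,\infty)^d$ put
$$Z(p)=\int w\,e^{-\sum_ap_ax_a^2}dx.$$
Subscripts on $Z$ denote partial derivatives. Note that $Z_i<0$ and $Z_{ij}>0$.

*Factorization.* Since $w$ is even in each variable, the coefficient of $\beta\gamma$ in (6) gives
$$Z_{ijk}Z_k=Z_{ik}Z_{jk}.$$
With $\mu_{ij}=Z_{ij}/(Z_iZ_j)>0$, this reads $Z_{ijk}/(Z_iZ_jZ_k)=\mu_{ik}\mu_{jk}$. The left side is symmetric in $i,j,k$, so all the $\mu_{ij}$ equal one function $\mu$. Moreover,
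$$\frac{\partial\log\mu}{\partial p_k}=\frac{Z_{ijk}}{Z_{ij}}-\frac{Z_{ik}}{Z_i}-\frac{Z_{jk}}{Z_j}=-\mu Z_k.$$
Thus $1/\mu=Z+K$ for a constant $K$. This says that $(Z+K)Z_{ij}=Z_iZ_j$, so all mixed second derivatives of $\log(Z+K)$ vanish. Hence $Z+K=\prod_az_a(p_a)$.

As $p_1\to\infty$ we have $Z\to0$. If $K\ne0$, this forces $z_2$ to be constant, contradicting $Z_2<0$. So $K=0$ and $Z$ factorizes. The squared coordinates are therefore independent under the probability density proportional to $we^{-|x|^2}$. Since $w$ is even in each variable, $w=\prod_aw_a(x_a)$.

*The factors.* Let $\xi_a$ have density proportional to $w_a(t)e^{-t^2}$. It is symmetric, and $\mathbb Ee^{\xi_a^2}<\infty$. Define the entire functions
$$M_a(z)=\mathbb Ee^{z\xi_a},\qquad G_a(z)=M_a'(z)-z\,\mathbb E[\xi_a^2]\,M_a(z).$$
The function $G_a$ is odd and $O(z^3)$. It vanishes identically exactly when $\xi_a$ is normal.

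Take $p=(1,\dots,1)$ in (6), and write $\xi=\xi_k$. Evaluate functions with subscript $i$ at $\beta\xi$, and those with subscript $j$ at $\gamma\xi$. Integrating out the other variables turns (6) into
$$\mathbb E[M_i'M_j']\,\mathbb E[\xi^2M_iM_j]=\mathbb E[\xi M_i'M_j]\,\mathbb E[\xi M_iM_j'].$$
When we substitute the definitions of $G_i$ and $G_j$, the terms containing $\mathbb E\xi_i^2$ or $\mathbb E\xi_j^2$ cancel, leaving
$$\mathbb E[G_iG_j]\,\mathbb E[\xi^2M_iM_j]=\mathbb E[\xi G_iM_j]\,\mathbb E[\xi M_iG_j]. \tag{8}$$
The exponential moment bound makes these expectations analytic near $\beta=\gamma=0$ and justifies termwise expansion.

Suppose that neither $\xi_i$ nor $\xi_j$ is normal. Then $G_i$ and $G_j$ vanish at zero to finite odd orders $r,s\ge3$. The coefficient of $\beta^r\gamma^s$ in (8) gives
$$\mathbb E\xi^{r+s}\;\mathbb E\xi^2=\mathbb E\xi^{r+1}\;\mathbb E\xi^{s+1}.$$
This says that $|\xi|^{r-1}$ and $|\xi|^{s-1}$ are uncorrelated under the law of $\xi$ reweighted by $\xi^2$. But two strictly increasing functions of a nonconstant random variable have positive covariance. So in every pair $\xi_i,\xi_j$, at least one variable is normal. ∎

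**Theorem 3.7.** Let $T$ be admissible. Assume that $d\ge4$, or that $d=3$ and $T$ has an invertible derivative at the origin. Then $T$ preserves precision zeros if and only if it has the form (3).

*Proof.* Sufficiency is Lemma 3.1. Conversely, Lemmas 3.4 and 3.5 give $TT^T=e^{|x|^2}w\,Dxx^TD$, and Lemma 3.6 puts the weight in the required form. ∎

**Corollary 3.8.** Let $d\ge3$. An admissible map preserves both covariance zeros and precision zeros if and only if $T\sim Dx$ for some $D$.

*Proof.* Linear diagonal maps preserve both. Conversely, Lemmas 3.4 and 2.4 show that $e^{|x|^2}w$ depends only on $x_i,x_j$, for every pair $i,j$. It is therefore constant. The coefficient of $\beta\gamma$ in (6) now gives
$$\mathbb E[\xi^2]\,\mathbb E[\psi(\xi)^2]=\mathbb E[\xi\psi(\xi)]^2$$
for a centered normal variable $\xi$. Equality in the Cauchy–Schwarz inequality forces $\alpha=1$. ∎

## 4. Approximate preservation of both matrices

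Corollary 3.8 leaves room for nonlinear maps whose errors are nonzero but of very high order. To limit that order, we first compute the precision error on a path. Put $u_k=\kappa_k/s_k$.

**Lemma 4.1.** Suppose that $T$ is admissible and all its covariance errors are $o(\epsilon^2)$. Let $B$ be the adjacency matrix of the path $i-k-j$, with all other vertices isolated. At $\Gamma_\rho=\Delta^{-1}+\epsilon B$,
$$(\Gamma_\pi)_{ij}=\frac{s_is_js_k}{\kappa_i\kappa_j}\Big(\frac{\lambda_{ik}\lambda_{jk}}{u_k}-\lambda_{ij}\Big)\epsilon^2+O(\epsilon^3). \tag{9}$$

*Proof.* We have $\Sigma_\rho=\Delta-\epsilon\Delta B\Delta+\epsilon^2\Delta B\Delta B\Delta+O(\epsilon^3)$. By Lemma 2.3(a), the off-diagonal entries of $\Sigma_\pi$ vanish identically on $\mathcal D$. So the $O(\epsilon^2)$ change in the variances affects them only at order $\epsilon^3$. The same lemma then gives
$$\tau_{ik}=-\epsilon\lambda_{ik}s_is_k+O(\epsilon^2),\qquad\tau_{jk}=-\epsilon\lambda_{jk}s_js_k+O(\epsilon^2),\qquad\tau_{ij}=\epsilon^2\lambda_{ij}s_is_js_k+O(\epsilon^3).$$
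The other off-diagonal entries are $O(\epsilon^2)$, and $\tau_{aa}=\kappa_a+O(\epsilon)$. The Neumann series about the diagonal of $\Sigma_\pi$ yields
$$(\Gamma_\pi)_{ij}=\frac{\tau_{ik}\tau_{jk}/\tau_{kk}-\tau_{ij}}{\tau_{ii}\tau_{jj}}+O(\epsilon^3),$$
which is (9). ∎

**Theorem 4.2.** Let $d\ge4$ and $n=\max\{2,\lfloor d/2\rfloor-1\}$.

(a) Let $T$ be admissible, with $\Sigma_\pi$ invertible, and not equivalent to a linear diagonal map. Then there are $B$, a pair $i,j$ with $B_{ij}=0$, and one of the two errors, such that for almost every $\Delta\in\mathcal D$,
$$\liminf_{\epsilon\downarrow0}\ \epsilon^{-n}\,|\text{error}|>0.$$

(b) There is an admissible real-analytic diffeomorphism of $\mathbb R^d$, not equivalent to a linear map, all of whose errors are $O(\epsilon^n)$.

*Proof of (a).* Each Taylor coefficient of an error is an analytic function of $\Delta\in\mathcal D$. It is therefore either identically zero or nonzero almost everywhere. So if the conclusion fails, every error is $o(\epsilon^n)$ at every $\Delta$. We show that this implies $T\sim Dx$.

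By Lemma 4.1,
$$\lambda_{ij}u_k=\lambda_{ik}\lambda_{jk} \tag{10}$$
for all distinct $i,j,k$. In particular, if one of the functions $\lambda_{ab}$ vanishes identically, they all do.

*Step 1: no $\lambda_{ij}$ vanishes identically.* Otherwise, Lemmas 2.2(a) and 2.3(b) show that every nonzero component $(T_iT_j)_S$ has $|S|\ge2n+2$. The product
$$(T_1T_2)(T_2T_3)(T_1T_3)$$
is positive, so its component indexed by $\emptyset$ is nonzero. Hence there are three sets, each of size at least $2n+2$, whose symmetric difference is empty. No index lies in all three, so $3(2n+2)\le2d$. This contradicts $n+1\ge\lfloor d/2\rfloor>d/3$.

*Step 2: $T(x)$ is a scalar multiple of $Dx$.* On a dense open subset of $\mathcal D$, all the $\lambda_{ij}$ are nonzero, and there (10) gives
$$u_k=\lambda_{ik}\lambda_{jk}/\lambda_{ij},\qquad u_iu_j=\lambda_{ij}^2.$$
Given $l\neq k$, choose $i,j$ outside $\{k,l\}$, which is possible because $d\ge4$. Lemma 2.3(c) shows that $u_k$ does not depend on $s_l$. By continuity, $\kappa_k$ depends only on $s_k$ throughout $\mathcal D$.

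Differentiating $\kappa_i$ with respect to $s_j$ now gives $\mathbb E_\Delta[X_j^2T_i^2]=s_j\kappa_i$. Consequently
$$\mathbb E_\Delta[(X_jT_i)(X_iT_j)]^2=s_i^2s_j^2\lambda_{ij}^2=s_is_j\kappa_i\kappa_j=\mathbb E_\Delta[(X_jT_i)^2]\,\mathbb E_\Delta[(X_iT_j)^2].$$
This is equality in the Cauchy–Schwarz inequality, so $T_i/x_i$ and $T_j/x_j$ are proportional. Therefore $TT^T=g\,Dxx^TD$ for some $D$ and some positive function $g$ with $g(-x)=g(x)$.

*Step 3: $g$ is constant.* Let $S$ be nonempty and of even size, and pick $i,j\in S$. Then
$$(T_iT_j)_{S\setminus\{i,j\}}=D_{ii}D_{jj}\,x_ix_j\,g_S.$$
Since $|S|-2\le2\lfloor d/2\rfloor-2\le2n$, Lemma 2.3(b) gives $g_S=0$. So $g$ is even in each variable, and so is $T_k^2=D_{kk}^2x_k^2g$. Its expectation $\kappa_k$ does not depend on $s_l$. By Lemma 2.2(b), $g$ does not depend on $x_l$. As $l$ is arbitrary, $g$ is constant.

*Proof of (b).* If $d\le7$, then $n=2$, and we apply $\sinh$ to each coordinate, as in [8]. The covariance errors vanish. At $\Gamma_\rho=\Delta^{-1}+\epsilon B$, the off-diagonal entries of $\Sigma_\pi$ are $-\epsilon\lambda_{ij}s_is_jB_{ij}+O(\epsilon^2)$. So the precision errors are $O(\epsilon^2)$.

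If $d\ge8$, put $m=\lfloor d/2\rfloor=n+1$ and
$$T(x)=\big(1+\eta\,e^{-|x|^2}x_1x_2\cdots x_{2m}\big)^{1/2}\,x.$$
For small $\eta>0$, this map is admissible and analytic. Its Jacobian is uniformly within $1/2$ of $I$, so it is a diffeomorphism. Moreover,
$$\Sigma_\pi-\Sigma_\rho=\eta\,\mathbb E_\rho\big[e^{-|X|^2}X_1\cdots X_{2m}\,XX^T\big].$$
Each entry of the integrand is odd in at least $2m-2$ variables.

For both kinds of error, the off-diagonal part of $\Gamma_\rho$ is $O(\epsilon)$. Expand the density in powers of that part. A term of degree $r$ is a sum of functions that are odd in at most $2r$ variables, so it contributes nothing when $r<m-1$. Thus $\Sigma_\pi=\Sigma_\rho+O(\epsilon^n)$, and therefore $\Gamma_\pi=\Gamma_\rho+O(\epsilon^n)$. ∎

## 5. Examples on specific graphs

### 5.1. Chain graph

For an admissible diagonal map, $\lambda_{ij}=\ell_i\ell_j$ with $\ell_a=\mathbb E_\Delta[X_af_a(X_a)]/s_a$. The bracket in (9) becomes
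$$\ell_i\ell_j\,(\ell_k^2/u_k-1).$$
By Lemma 2.1, no $\ell_a$ vanishes identically. By the Cauchy–Schwarz inequality, $\ell_k^2<u_k$ unless $f_k$ is linear. Hence every nonlinear diagonal map has a precision error of exact order $\epsilon^2$ at almost every $\Delta$. The higher orders in Theorem 4.2(b) require mixing coordinates.

For $f=\sin$ and $\Delta=I$, formula (9) gives approximately $-0.293\,\epsilon^2$. At $\epsilon=1/22$ this is $-0.0006$, in agreement with the entries at distance two in the chain example of [8].

Exceptional variances do occur. For $f(x)=x^3-3x$,
$$\tau_{ij}=6\sigma_{ij}^3+9(\sigma_{ii}-1)(\sigma_{jj}-1)\sigma_{ij},$$
and all precision errors at $\Delta=I$ are $O(\epsilon^6)$. So "almost every" in Theorem 4.2(a) cannot in general be replaced by "every".

### 5.2. Star graph

Take $T(x)=x_1^2x$, which cubes the first coordinate and rescales the others in proportion. For every $\Sigma_\rho$, the computation in Lemma 3.1 gives
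$$\tau_{ij}=3\sigma_{11}^2\sigma_{ij}+12\sigma_{11}\sigma_{1i}\sigma_{1j},\qquad\Gamma_\pi=\frac1{3\sigma_{11}^2}\Big(\Gamma_\rho-\frac4{5\sigma_{11}}e_1e_1^T\Big).$$
The two matrices have exchanged the roles they play in [8]. Precision zeros are kept exactly, and covariance zeros are kept to second order.

The star in [8] has hub 1, four leaves and edge weights $1/11$. There $\sigma_{11}=121/117$, and
$$\Gamma_\pi=\frac{4563}{14641}\Big(\Gamma_\rho-\frac{468}{605}\,e_1e_1^T\Big).$$
The entries between leaves, which are $-0.0025$ under the sine transformation, are now zero. The transformed leaves also remain conditionally independent given the transformed hub.

### 5.3. Grid graph

The $3\times3$ grid in [8] has edge weights $1/6$, so $\|\Gamma_\rho-I\|=\sqrt2/3<3/4$. The radial diffeomorphism $T(x)=e^{|x|^2/16}x$ gives
$$\Gamma_\pi=\sqrt{\frac{\det(\Gamma_\rho-I/4)}{\det\Gamma_\rho}}\;\Big(\Gamma_\rho-\frac14I\Big).$$
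All twelve edge weights are multiplied by the same factor, and every other off-diagonal entry is zero.

## 6. Conclusion

Among admissible maps in dimension at least four, diagonal maps are, up to sign, the only ones that keep covariance zeros exactly. Exact precision zeros are possible for nonlinear maps, but only within the family (3), and only by giving up exact covariance zeros. When both matrices are allowed to err, the optimal exponent is $\max\{2,\lfloor d/2\rfloor-1\}$.

Three questions remain open here. First, in dimension three we have not excluded $\alpha\ne1$ in Lemma 3.4 without an assumption at the origin. Second, our necessity proofs vary the diagonal of the precision, so they do not classify the preservers of the smaller family with unit diagonal. Third, Example 2.2 shows that maps which are not odd need a different classification.

## Appendix A. Two elementary lemmas

The first lemma is the almost-everywhere form of Pexider's equation. The argument is standard; compare [2].

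**Lemma A.1.** Let $\phi_1,\phi_2,\phi_3$ be measurable and almost everywhere nonzero on $(0,\infty)$. Suppose that $\phi_1(s)\phi_2(t)=\phi_3(st)$ for almost all $(s,t)$. Then all three are constant multiples of one power $t^\alpha$.

*Proof.* Let $E$ be the set of $t$ for which $\phi_2(t)\neq0$ and the equation holds for almost every $s$. It has full measure, so every $r>0$ is a ratio $t/t'$ of two of its elements. Then
$$\phi_3(rs)=\chi(r)\phi_3(s)\quad\text{for almost every }s,\qquad\text{where }\chi(r)=\phi_2(t)/\phi_2(t').$$
The first identity shows that $\chi$ is well defined and multiplicative. The second shows that it is measurable. Hence $\chi(r)=r^\alpha$. So $\phi_2$ is a multiple of this power. By Fubini's theorem the same holds for $\phi_3$, and then for $\phi_1$. ∎

The second lemma uses the differencing argument familiar from the Darmois–Skitovich theorem [5].

**Lemma A.2.** Let $V\subset\mathbb R^d$ be a subspace of dimension $r$, where $3(r-1)\ge d-1$. Suppose that any $r$ coordinates can be prescribed freely on $V$. Let $\psi(t)=\operatorname{sgn}(t)|t|^\alpha$. If $\sum_am_a\psi(x_a)=0$ almost everywhere on $V$ for some $m\ne0$, then $\alpha=1$.

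*Proof.* Choose $i$ with $m_i\ne0$. Split the other indices into three groups, possibly empty, of size at most $r-1$. For each group, choose a vector in $V$ whose $i$th coordinate is 1 and whose coordinates in that group are 0.

Differentiate the relation once along each of these three vectors, at points with nonzero coordinates. Only the $i$th term survives, so $\psi'''=0$ away from zero. Hence $\alpha\in\{0,1,2\}$.

In these cases $\psi$ is locally integrable, so the same differentiation is valid on all of $V$ in the sense of distributions. It shows that $\psi$ is a polynomial, which leaves only $\alpha=1$. ∎
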